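\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fit}{\mathsf{Fit}}
\DeclareMathOperator{\vol}{vol}

\title{Stable and Efficient Alignment of Many Sparse Signals\\ from a Mixture of Linear Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle holds $L$ unknown vectors and answers each linear query using one of them, without saying which. Repeating a query reveals, approximately, the unordered list of its $L$ answers. The remaining task is \emph{alignment}: deciding which entries of different lists belong to the same vector. Mazumdar and Pal solved this for two arbitrary vectors and asked about more.

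We construct one set of $O((d+L)\log L)$ queries in $\R^d$ and a polynomial-time decoder that recovers \emph{every} $L$ vectors from these lists. All entries may be perturbed adversarially, and a constant fraction of the lists may be arbitrary. No separation is assumed, and errors are amplified by a factor $2^{O(\log^3L)}$ that does not depend on the dimension. For $L\le d$ the number of queries is optimal up to a constant, even for exact lists and unlimited computation. The earlier designs with explicit stability bounds use about $L^2d$ queries and come without an efficient decoder. As a consequence, $O((k\log(en/k)+L)\log L)$ fixed queries recover any $L$ vectors in $\R^n$ with the $\ell_2$-$\ell_1$ guarantee of compressed sensing.
\end{abstract}

\section{Introduction}

Let $\beta^1,\dots,\beta^L\in\R^n$ be unknown, with $L\ge2$. On a query $x\in\R^n$, an oracle draws $u$ uniformly from $[L]$ and returns
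\begin{equation}\label{eq:oracle}
y=\ip{x}{\beta^u}+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2).
\end{equation}
We want a sparse approximation of every $\beta^u$. Write $\beta_{(k)}$ for the best $k$-sparse approximation of $\beta$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ has base two.

The problem has two parts. The first is one-dimensional: repeat a query $x$ and estimate the $L$ numbers $\ip{x}{\beta^u}$. The outcome is a \emph{list}, that is, a multiset of $L$ reals. We call the list \emph{$\gamma$-accurate} if its entries can be matched with these numbers so that every error is at most $\gamma$. The second part is alignment: recover the vectors from the lists, which carry no labels. This paper is about the second part.

For $L=1$, compressed sensing gives three guarantees at once.
\begin{itemize}[noitemsep]
\item \emph{Uniformity.} One set of queries works for all signals, including signals chosen after the queries are published.
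\item \emph{Stability.} Measurement errors are amplified by a factor that does not depend on the dimension or on the size of the signal.
\item \emph{Efficiency.} Decoding takes polynomial time.
\end{itemize}
How many distinct queries are needed to keep all three for $L$ unlabeled vectors? In the anonymous crowdsourcing application proposed in \cite{MP}, this number is the length of the questionnaire.

\subsection{Most Relevant Works}

The query model is due to Yin et al.~\cite{YPCR}. Krishnamurthy et al.~\cite{KMMP} handle a constant number of vectors under noise, provided that the coordinates lie on a lattice. Without noise, they align any fixed mixture of $k$-sparse vectors with $2k$ randomly chosen queries. Mazumdar and Pal~\cite{MP} remove the lattice assumption for $L=2$. They align by querying sums and differences of Gaussian vectors, identify alignment as the main obstacle, and leave larger $L$ open. In all three papers the vectors are fixed before the random queries are drawn.

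Uniform guarantees have been studied for the map that sends $L$ points of $\R^d$ to their sorted lists, called the \emph{sorting embedding} \cite{BHS}. Dym et al.~\cite{DWTLB} prove the following.
\begin{itemize}[noitemsep]
\item Injectivity needs more than $(d-1)\lfloor\log 2L\rfloor$ queries, and $L(d-1)+1$ queries suffice. Both bounds extend planar results in \cite{MPS}.
\item About $L^2d$ random queries give a bi-Lipschitz map with distortion about $L^2$.
\item Every design has distortion $\Omega(\sqrt L)$.
\end{itemize}
These results do not supply an algorithm for inverting the map.

\subsection{Our Main Result}

We first state the result for arbitrary vectors. It can then be placed on top of any linear measurement scheme.

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $d\ge1$ and $L\ge2$, there are a set $\cX\subset\R^d$ of
\[
O\big((d+L)\log L\big)
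\]
queries and a decoder with the following property. Let $p_1,\dots,p_L\in\R^d$ and $\gamma>0$ be arbitrary. Suppose the decoder receives $\gamma$ and one list per query, and all but $c|\cX|$ of the lists are $\gamma$-accurate for $p_1,\dots,p_L$. Then it returns $\hat p_1,\dots,\hat p_L$ such that, for some permutation $\pi$,
\[
\max_u\|\hat p_{\pi(u)}-p_u\|\le\kappa\gamma,\qquad \kappa=2^{O(\log^3L)}.
\]
If $Y$ is the largest absolute value of an entry, the decoder uses $\mathrm{poly}(d,L)\log(2+Y/\gamma)$ arithmetic operations and linear programs of size $\mathrm{poly}(d,L)$.

The set $\cX$ comes from a random construction that succeeds with probability at least $0.9$. Each query has law $\mathcal N(0,\nu I_d)$ with $1\le\nu\le2$.
\end{theorem}

By the lower bound of \cite{DWTLB}, the number of queries is optimal up to a constant whenever $L\le d$. In this range the loss of the labels therefore costs a factor $\Theta(\log L)$. Stability, efficient decoding and tolerance of corrupted lists together cost only a further constant factor.

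\begin{theorem}[Sparse recovery]\label{thm:sparse}
For all $k\le n$ and $L\ge2$ there are $O((k\log(en/k)+L)\log L)$ queries in $\R^n$ with the following property. For all $\beta^1,\dots,\beta^L\in\R^n$, given lists as in Theorem~\ref{thm:main}, a polynomial-time decoder returns estimates such that, for some permutation $\pi$ and every $u$,
\[
\|\hat\beta^{\pi(u)}-\beta^u\|\le C\,\frac{\|\beta^u-\beta^u_{(k)}\|_1}{\sqrt k}+C\kappa\gamma .
\]
Here $C$ is an absolute constant. With the oracle \eqref{eq:oracle}, $O(L^2)$ calls per query produce such lists with $\gamma=\sigma\sqrt{2\ln 8L}$. The failure probability is exponentially small in the number of queries.
\end{theorem}

The approximation term of each vector involves only its own tail, and its constant does not grow with $L$. The queries have the same signal-to-noise ratio as those of \cite{MP}, up to a constant.

Our method also applies to independent Gaussian queries. For $P=(p_1,\dots,p_L)$, let $\mathcal S(P)\in\R^{L\times m}$ have the sorted lists of $m$ queries as its columns. Put $\mathrm{dist}(P,P')^2=\min_\pi\sum_u\|p_u-p'_{\pi(u)}\|^2$. The distortion of $\mathcal S$ is the ratio of the supremum to the infimum of $\|\mathcal S(P)-\mathcal S(P')\|_F/\mathrm{dist}(P,P')$.

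\begin{theorem}[Gaussian queries]\label{thm:dist}
For $2\le R\le L$, the sorting embedding with $m=O(R^5(d+L)\log L)$ independent standard Gaussian queries has, with probability at least $0.9$, distortion $L^{O((\log L/\log R)^2)}$.
\end{theorem}

Thus, for every fixed $t>0$, $O(L^t(d+L))$ queries give distortion polynomial in $L$ and independent of $d$.

\begin{remark}[Scope]
The factor $\kappa$ is quasi-polynomial in $L$, while the known lower bound is polynomial. Theorem~\ref{thm:dist} reaches a polynomial factor with slightly more queries, but without an efficient decoder. We do not optimize the one-dimensional step. Any estimator of the means of a Gaussian mixture can be used there to obtain smaller $\gamma$.
\end{remark}

\subsection{Other Relevant Works}

Exact determination of a point set by its projections is studied in \cite{MPS,LS}, and as identifiability of regression mixtures with a fixed design in \cite{Hennig}. Our concern is quantitative stability and computation. Support recovery from mixed queries is treated in \cite{GMP,LM}. For mixtures of regressions with random covariates, see \cite{DK} and its references.

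We borrow several ideas. Linking local measurements along an expander appears in phase retrieval \cite{ABFM} and in sparse recovery \cite{GLPS,LNNT}, and we use the clustering theorem of \cite{LNNT} directly. The use of very close queries to keep track of labels appears in \cite{KMMP}. Counts and sums are stored in invertible Bloom lookup tables \cite{GM}, and a signed residual is corrected repeatedly in sparse matching pursuit \cite{BIR}. Claim~\ref{cl:design} below is an approximate form of the subspace design property \cite{GX}. Brakensiek et al.~\cite{BCDZ} connect the exact property to entropy and list recovery. Our doubling argument is related to lower bounds for two-query locally decodable codes \cite{DS}.

\subsection{Technical Contributions}

\paragraph{Few near-collisions.}
An adversary who knows the queries can make two answers coincide in every list. So we cannot rely on a reference query that separates all the vectors, as in \cite{MP}. Lemma~\ref{lem:collide} shows that near-collisions are nevertheless rare on average, for every configuration. A union bound over configurations would need about $dL$ queries. We instead compare the approximate dimension of the colliding differences with that of the whole configuration. This comparison changes the scale at which dimension is measured. Summing over scales with geometric weights gives a cost that absorbs the change, and a greedy contraction then yields the factor $\log L$.

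\paragraph{Decoding with unbounded range.}
Comparing the lists of $a$ and $a+\eps a'$ tells us which answers to $a$ and $a'$ belong together, provided that the perturbation moves the entries only slightly. This fails for large vectors. We therefore decode from coarse to fine, and use the current estimates to predict most of the movement.

\paragraph{Decoding without separation.}
The comparison above divides errors by $\eps$, so points that were already found must be subtracted very accurately. Points in a tight cluster cannot be located that accurately. Their \emph{sum} can, and subtracting the sum turns out to be enough.

\medskip
Section~\ref{sec:over} outlines the algorithm and Section~\ref{sec:queries} constructs the queries. Sections~\ref{sec:read}--\ref{sec:round} analyze the decoder, and Section~\ref{sec:proof} completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}. The probabilistic lemmas and Theorem~\ref{thm:dist} are proved in the appendices.

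\section{Main Results}

\subsection{Overview of Our Algorithm}\label{sec:over}

\begin{itemize}[leftmargin=*,noitemsep]
\item (Queries) We query Gaussian vectors $a_1,\dots,a_m$, and also $a_j+\eps a_{j'}$ along the edges of an expander.
\item (Refinement) The decoder holds $L$ \emph{anchors} such that every unknown point is within distance $\rho$ of an anchor. One call to \textsc{Refine} halves $\rho$. It consists of $T=O(\log L)$ rounds of the next two steps.
\item (Alignment) We link the lists along the expander to obtain candidate locations.
\item (Correction) At each candidate we estimate the number and the sum of the unexplained points nearby, and subtract them.
\end{itemize}

Fix a small absolute constant $\alpha>0$. Fix a constant $\Delta$ and a family of simple $\Delta$-regular graphs whose nontrivial eigenvalues have absolute value at most $\alpha\Delta$ \cite{LPS}. Put $D=d+L$. Let $G$ be a graph in this family with vertex set $[m]$, where $C_1D\log 2L\le m=O(D\log L)$. Set
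\begin{gather*}
K=L^{C_2},\qquad \delta=K^{-3\lceil\log 2L\rceil},\qquad \theta=K^8\delta^{-2},\\
T=\lceil\log_{4/3}2L\rceil,\qquad \eps=\theta^{-T-1},\qquad \kappa=\eps^{-2}.
\end{gather*}
The constant $C_1$ is large in terms of $\alpha$ and $\Delta$, and $C_2$ is large in terms of all earlier constants. Thus $K$ exceeds each fixed polynomial in $L$ that occurs below, and $\log\kappa=O(\log^3L)$.

\subsection{Choosing the Queries}\label{sec:queries}

Draw $a_1,\dots,a_m$ independently from $\mathcal N(0,I_d)$, and let
\[
\cX=\{a_j:j\in[m]\}\ \cup\ \{a_j+\eps a_{j'}:(j,j')\text{ is an ordered edge of }G\}.
\]
There are $(\Delta+1)m$ queries. We allow $\alpha m/2$ of the lists to be arbitrary, which fixes the constant $c$.

The next lemma is the main probabilistic input. It is stated for general parameters, and the decoder uses $R=2$. Its proof is in Appendix~\ref{app:collide}.

\begin{lemma}[Few near-collisions]\label{lem:collide}
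Let $m\ge D$, $K\ge(8Lm/D)^4$, $R\ge2$, $g=\lceil\log(2L)/\log R\rceil$ and $\delta=K^{-3g}$. Let the $a_j$ be at most $m$ independent standard Gaussian vectors in $\R^d$. With probability at least $1-K^{-1}-e^{-m/2}$, both of the following hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\sum_j\ip{a_j}{h}^2\le9m\|h\|^2$ for all $h$.
\item Let $p_1,\dots,p_N\in\R^d$ be arbitrary, with $N\le2L$. For each $j$, let $E_j$ be a matching on $[N]$ whose pairs $\{u,v\}$ satisfy $p_u\ne p_v$ and $|\ip{a_j}{p_u-p_v}|\le\delta\|p_u-p_v\|$. Then
\[
\sum_j|E_j|\le 2000\,R^4D\,N\log N .
\]
\end{enumerate}
\end{lemma}

For $s\in\R^m$, let $\Fit(s)$ be any minimizer of $\sum_j|s_j-\ip{a_j}{M}|$ over $M\in\R^d$. Computing it is a linear program. The following lemma is proved in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
With probability at least $0.9$, the following hold for all $h\in\R^d$ and $\tau>0$.
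\begin{enumerate}[label=(P\arabic*),noitemsep]
\item $|\ip{x}{h}|\le K\|h\|$ for all but $m/K$ queries $x\in\cX$.
\item If $|s_j-\ip{a_j}{h}|\le\tau$ for all but $m/100$ indices $j$, then $\|\Fit(s)-h\|\le4\tau$.
\item If $|\ip{a_j}{h}|\le\tau$ for at least $m/3$ indices $j$, then $\|h\|\le10\tau$.
\item Take any points $p_1,\dots,p_N$ with $N\le2L$. Count the pairs $(x,u)\in\cX\times[N]$ such that $p_u$ is at distance at least $\tau/\delta$ from all the other points, but $|\ip{x}{p_u-p_v}|\le\tau$ for some $v\ne u$. There are at most $\alpha^2mN$ such pairs.
\end{enumerate}
\end{lemma}

From now on we fix queries with these properties. The rest of the analysis of the decoder is deterministic.

\subsection{Reading the Residual from a List}\label{sec:read}

The decoder stores \emph{records} $(q,w,M)\in\R^d\times\mathbb Z\times\R^d$. A record expresses the belief that $w$ unknown points, with sum $M$, lie near the \emph{location} $q$. Records may be wrong, and later records may cancel earlier ones.

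Round $t=0,\dots,T-1$ of \textsc{Refine} works at the scale $r=r_t=\theta^t\eps\rho$. It uses
\[
\eta=K^3r,\qquad \xi=K^2\eps r,\qquad r'=K^5r/\delta,\qquad r''=K^2r'/\delta .
\]
For a query $x$, mark on the real line the entries of its list and the numbers $\ip{x}{q}$ of all current records. Cut the marks into \emph{clumps} at the gaps longer than $\eta$. For each clump define
\[
\text{weight}=\#\{\text{entries}\}-\sum_{\text{records}}w,\qquad
\text{moment}=\sum\text{entries}-\sum_{\text{records}}\ip{x}{M},
\]
where the count and the sums run over the clump. The \emph{clump at} $y\in\R$ is the one that has a mark within $\eta/2$ of $y$. There is at most one. The \emph{reading} of $x$ at $y$ is the weight and moment of this clump, or $(0,0)$ if there is none.

\begin{algorithm}[htbp]
\caption{\textsc{Align}$(q)$: find candidates using the anchor $q$}\label{alg:align}
\begin{algorithmic}[1]
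\STATE A \emph{node above $j$} is a clump of $a_j$ that contains a list entry and has positive weight. Its \emph{mean} is its moment divided by its weight.
\FOR{each ordered edge $(j,j')$ and each node above $j$, with weight $w$ and mean $y$}
\STATE Let $s$ be the moment in the reading of $a_j+\eps a_{j'}$ at $y+\eps\ip{a_{j'}}{q}$.
\STATE Let the node \emph{point to} the clump of $a_{j'}$ at $(s/w-y)/\eps$, if there is one.
\ENDFOR
\STATE Form a graph $H$ by joining two nodes when each points to the other.
\STATE Apply Theorem~\ref{thm:lnnt} to $H$. Delete the nodes of degree less than $\Delta/2$ from the resulting sets.
\FOR{each set $U$ that still has at least $m/2$ nodes}
\STATE Let $s_j$ be the mean of a node of $U$ above $j$, or $0$ if there is none. Output $\Fit(s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\textsc{Refine}$(\text{anchors},\rho)$: halve the error}\label{alg:refine}
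\begin{algorithmic}[1]
\STATE Start with no records.
\FOR{$t=0,\dots,T-1$}
\STATE The \emph{candidates} are the record locations and the outputs of \textsc{Align} for all anchors.
\FOR{each candidate $q$}
\STATE Let $(w_j,s_j)$ be the reading of $a_j$ at $\ip{a_j}{q}$. Let $w$ be a most frequent value of $w_j$, and let $M=\Fit(s)$.
\STATE Say that $j$ \emph{matches} if $w_j=w$ and $|s_j-\ip{a_j}{M}|\le K^2\xi$.
\STATE \emph{Accept} $q$ if at least $0.9m$ indices match, and either $w\ne0$ or $\|M\|>20K^2\xi$.
\ENDFOR
\STATE \emph{Select} a maximal set of accepted candidates with pairwise distances at least $r'$. Add their records $(q,w,M)$.
\ENDFOR
\STATE Join records whose locations are within $r_T$. For each connected component, output one of its locations with multiplicity $\sum w$.
\end{algorithmic}
\end{algorithm}

The graph $H$ has at most $Lm$ nodes, and the sets in line 7 of Algorithm~\ref{alg:align} are disjoint. So \textsc{Align} outputs at most $2L$ points. One call to \textsc{Refine} therefore has at most $2L^2T$ distinct candidates and $2L^2T^2$ records. Altogether, the points, anchors, candidates and records number at most $\ell=6L^2T^2$.

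\paragraph{Groups.}
For the analysis, regard each $p_u$ as an \emph{item} with location $p_u$, weight $1$ and moment $p_u$. Regard each record as an item with location $q$, weight $-w$ and moment $-M$. For a set $\Gamma$ of items, write $w_\Gamma$ and $M_\Gamma$ for its total weight and moment. Call $\Gamma$ \emph{settled} at scale $r$ if $w_\Gamma=0$ and $\|M_\Gamma\|\le\eps r$, and \emph{active} otherwise. We will maintain the following invariant.

\begin{quote}
$\mathcal I_t$: After $t$ rounds, the items can be partitioned into groups of diameter at most $r_t$, of which at most $(3/4)^tL$ are active at scale $r_t$.
\end{quote}

Singletons give $\mathcal I_0$. Through the end of Section~\ref{sec:round}, we assume that $\mathcal I_t$ holds, that every $p_u$ is within $\rho$ of an anchor, and that $\rho\ge\kappa\gamma$. The last assumption gives $\gamma\le\eps r$. Let $N\le L$ be the number of active groups. For each active group $\Gamma$, choose one of its locations as a \emph{representative} $p_\Gamma$.

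Call a query $x$ \emph{regular} if its list is $\gamma$-accurate and $|\ip{x}{h}|\le K\|h\|$ for all of the following vectors $h$: the moments of the groups, and the differences among the item locations, anchors and candidates of this round. By (P1), at most $\alpha m/2+2\ell^2m/K\le\alpha m$ queries are irregular.

Call an active group $\Gamma$ \emph{isolated} if $p_\Gamma$ is at distance at least $r''$ from all other representatives. Call $x$ \emph{clear} for $\Gamma$ if it is regular and $|\ip{x}{p_\Gamma-p_{\Gamma'}}|>K^2r'$ for all other active $\Gamma'$. Call $\Gamma$ \emph{good} if it is isolated and all but $2\alpha m$ queries are clear for it. Applying (P4) to the representatives with $\tau=K^2r'$ shows that
\begin{equation}\label{eq:good}
\text{at most $\alpha N$ isolated groups are not good.}
\end{equation}

We say that a reading \emph{involves} a group if the marks of that group lie in its clump.

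\begin{lemma}\label{lem:read}
Let $x$ be regular, and consider its reading at $y$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The weight is $\sum w_\Gamma$ and the moment is within $\xi$ of $\sum\ip{x}{M_\Gamma}$. Both sums run over the active groups involved.
\item An active group $\Gamma$ is involved if $|y-\ip{x}{p_\Gamma}|\le\eta/4$. It is not involved if $|y-\ip{x}{p_\Gamma}|>K^4r$.
\item If $x$ is clear for $\Gamma$ and $|y-\ip{x}{p_\Gamma}|\le2Kr'$, then no other active group is involved.
\end{enumerate}
\end{lemma}

\begin{proof}
The marks of one group differ by at most $Kr+2\gamma\le\eta$, so each clump is a union of groups. Settled groups contribute no weight. Together with the errors in the list, they change the moment by at most $\ell K\eps r+L\gamma\le\xi$. This proves (a).

For (b), note that $\Gamma$ has a mark within $\gamma\le\eta/4$ of $\ip{x}{p_\Gamma}$. A clump has length at most $\ell\eta$, and $\eta/2+\ell\eta+\gamma\le K^4r$. Part (c) follows from (b), because $2Kr'+K^4r\le K^2r'$.
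\end{proof}

\subsection{Alignment}\label{sec:align}

In a graph, let $\vol(W)$ be the sum of the degrees in $W$. A vertex set $W$ is an \emph{$\omega$-spectral cluster} if at most $\omega\vol(W)$ edges leave it, and every $A\subseteq W$ satisfies
\[
|E(A,W\setminus A)|\ge\big(z(1-z)-\omega\big)\vol(W),\qquad\text{where } z=\vol(A)/\vol(W).
\]

\begin{theorem}[Larsen, Nelson, Nguyen and Thorup {\cite[Theorem 1]{LNNT}}]\label{thm:lnnt}
Let $\omega$ be below an absolute constant. In any graph one can find, in polynomial time, disjoint vertex sets such that every $\omega$-spectral cluster $W$ satisfies $\vol(W\triangle U)=O(\omega)\vol(W)$ for one of these sets $U$.
\end{theorem}

\begin{lemma}\label{lem:cand}
Every good group $\Gamma$ has a candidate within distance $2r$ of $p_\Gamma$.
\end{lemma}

\begin{proof}
If $\Gamma$ contains a record, its location is such a candidate. Otherwise $\Gamma$ consists of $w\ge1$ unknown points. Let $\bar p=M_\Gamma/w$ be their mean. Then $\|\bar p-p_\Gamma\|\le r$, and $|\ip{x}{\bar p-p_\Gamma}|\le Kr$ for regular $x$. Consider \textsc{Align}$(q)$ for an anchor $q$ with $\|q-p_\Gamma\|\le\rho$.

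Let $J$ be the set of $j$ for which $a_j$ and all the queries $a_j+\eps a_{j'}$ are clear for $\Gamma$. Then $|J|\ge(1-2\alpha)m$. For $j\in J$, Lemma~\ref{lem:read} shows that the clump of $a_j$ containing $\Gamma$ is a node of weight $w$. Its mean $y_j$ is within $\xi$ of $\ip{a_j}{\bar p}$. Let $W$ be the set of these nodes.

Take an ordered edge $(j,j')$ inside $J$, and put $x=a_j+\eps a_{j'}$. Since $\eps\rho\le r$,
\[
|y_j+\eps\ip{a_{j'}}{q}-\ip{x}{p_\Gamma}|\le\xi+Kr+\eps K\rho\le\eta/4 .
\]
Hence $\Gamma$ is the one active group involved in the reading in line 3, and $|s/w-\ip{x}{\bar p}|\le\xi$. Therefore
\[
\left|\frac{s/w-y_j}{\eps}-\ip{a_{j'}}{p_\Gamma}\right|\le\frac{2\xi}{\eps}+Kr\le\eta/4 .
\]
So the node of $W$ above $j$ points to the node of $W$ above $j'$. The same holds in the other direction, and $W$ induces a copy of $G[J]$ in $H$.

Each node has at most one neighbor above any $j'$. Thus at most $2\alpha\Delta m$ edges leave $W$, and $(1-4\alpha)\Delta m\le\vol(W)\le\Delta m$. For a partition $W=A\cup B$, the expander mixing lemma gives
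\[
|E(A,B)|\ge\frac{\Delta|A||B|}{m}-\alpha\Delta m\ge\frac{\vol(A)\vol(B)}{\Delta m}-\alpha\Delta m .
\]
It follows that $W$ is a $4\alpha$-spectral cluster. We run Theorem~\ref{thm:lnnt} with $\omega=4\alpha$.

At most $4\alpha m$ nodes of $W$ have degree less than $\Delta/2$. So, after the deletion in line 7, some set $U$ has $|U\triangle W|=O(\alpha)m$, which is at most $m/200$ for small $\alpha$. For this set, $|s_j-\ip{a_j}{\bar p}|\le\xi$ for all but $m/100$ indices. By (P2), the output is within $4\xi\le r$ of $\bar p$.
\end{proof}

\subsection{Correcting the Residual}\label{sec:round}

\begin{lemma}\label{lem:round}
The invariant $\mathcal I_{t+1}$ holds.
\end{lemma}

\begin{proof}
Let $q$ be an accepted candidate, with values $(w,M)$. Suppose that $m/3$ matching indices $j$ had $a_j$ regular and a reading involving no active group. Lemma~\ref{lem:read}(a) and (P3) would give $w=0$ and $\|M\|\le20K^2\xi$, contrary to acceptance. Since $0.9-1/3-\alpha\ge1/2$, we conclude that
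\begin{equation}\label{eq:accept}
\text{for at least $m/2$ matching $j$, the query $a_j$ is regular and an active group is involved.}
\end{equation}
In particular, nothing is accepted if $N=0$. We may assume that $N\ge1$.

\emph{Good groups become settled.}
Let $\Gamma$ be good, and let $q$ be accepted with $\|q-p_\Gamma\|\le2r'$. Among the indices in \eqref{eq:accept}, at least $m/3$ have $a_j$ clear for $\Gamma$. By Lemma~\ref{lem:read}(c), the one active group involved at those indices is $\Gamma$. Parts (a) and (b), together with (P3), give
\begin{equation}\label{eq:cancel}
w=w_\Gamma,\qquad \|M-M_\Gamma\|\le20K^2\xi,\qquad \|q-p_\Gamma\|\le10K^4r<r'/2 .
\end{equation}
So at most one selected candidate lies within $2r'$ of $p_\Gamma$. If there is one, add its record to $\Gamma$. Since $\Gamma$ is isolated, no record is used twice in this way.

Suppose there is none. By maximality of the selection, the candidate of Lemma~\ref{lem:cand} was not accepted. For this candidate, $\Gamma$ is the one active group involved whenever $a_j$ is clear. Thus $w=w_\Gamma$, and $\|M-M_\Gamma\|\le4\xi$ by (P2). By (P1), all but $2\alpha m+m/K$ indices match. Its rejection therefore implies $w_\Gamma=0$ and $\|M_\Gamma\|\le21K^2\xi$.

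In both cases the resulting group has weight zero, and its moment has norm at most $21K^2\xi\le\eps r_{t+1}$. It is settled at the next scale.

\emph{Few new groups appear.}
If a remaining selected candidate is within $r'$ of the representative of an active group that is not good, add its record to one such group. Call the other remaining selected candidates \emph{strays}, and make each of their records a new group. Strays are at distance at least $r'$ from each other and from all representatives.

Take any $n_0\le N$ strays. Apply (P4), with $\tau=K^5r=\delta r'$, to these strays together with the $N$ representatives. By \eqref{eq:accept} and Lemma~\ref{lem:read}(b), each stray is counted at least $m/2$ times. Hence $n_0m/2\le2\alpha^2mN$, that is, $n_0\le4\alpha^2N$. This bound is less than $N$, so there are at most $4\alpha^2N$ strays in all.

\emph{Non-isolated groups merge.}
Join two of the original active groups if their representatives are at distance less than $r''$, and merge each connected component. Every non-isolated group merges with at least one other.

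Groups that were settled remain settled. By \eqref{eq:good}, the number of active groups is now at most
\[
N/2+\alpha N+4\alpha^2N\le3N/4 .
\]
Every group has diameter at most $Lr''+2r'\le Kr''=r_{t+1}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sparse}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\rho\ge\kappa\gamma$ and every $p_u$ is within $\rho$ of an anchor. By Lemma~\ref{lem:round}, $\mathcal I_T$ holds. Since $(3/4)^TL<1$, every group then has weight zero. In particular, every group containing an unknown point also contains a record.

In the last line of \textsc{Refine}, all records of a group fall in the same component. So the multiplicity of a component equals the number of unknown points in the groups that it meets. These points are within $\ell r_T=\ell\rho/\theta\le\rho/2$ of its output location. Hence \textsc{Refine} outputs exactly $L$ points, which can be matched to $p_1,\dots,p_L$ with errors at most $\rho/2$.

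By (P3), $\|p_u\|\le10(Y+\gamma)$ for all $u$. The decoder starts with all anchors at the origin and $\rho=10(Y+\gamma)$. While $\rho\ge\kappa\gamma$, it replaces the anchors by the output of \textsc{Refine} and halves $\rho$. After $O(\log(2+Y/\gamma))$ calls, the anchors match the points within $\kappa\gamma$. Each call handles at most $\ell$ objects and graphs with at most $Lm$ nodes, so its cost is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\Phi$ be a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries, where $d=O(k\log(en/k))$. With high probability its restricted isometry constant of order $2k$ is at most $0.4$ \cite{BDDW}. Use the queries $\Phi^\top x$ for $x\in\cX$. Their lists are the lists of the points $p_u=\Phi\beta^u$, so Theorem~\ref{thm:main} finds each $p_u$ within $\kappa\gamma$. For each output $\hat p$, minimize $\|z\|_1$ subject to $\|\Phi z-\hat p\|\le\kappa\gamma$. By \cite[Theorem 1.2]{Candes}, if $\|\Phi\beta-\hat p\|\le\kappa\gamma$, the minimizer is within $C\|\beta-\beta_{(k)}\|_1/\sqrt k+C\kappa\gamma$ of $\beta$.

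For the last assertion, fix a query. Let $\mu_1\le\dots\le\mu_L$ be its noiseless answers, and let $F$ be the distribution function of a response. Our choice of $\gamma$ gives $\Pr(|\zeta|>\gamma)\le1/(4L)$. Hence
\[
F(\mu_i-\gamma)\le\frac{i-1}{L}+\frac1{4L},\qquad F(\mu_i+\gamma)\ge\frac iL-\frac1{4L}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(L^2)$ responses estimate $F$ uniformly within $1/(5L)$, except with probability $c/2$. The empirical quantiles at the levels $(i-\frac12)/L$ then form a $\gamma$-accurate list. A Chernoff bound over the queries finishes the proof.
\end{proof}

\section{Conclusion}

For $L\le d$, unlabeled lists of answers can be aligned uniformly, stably and in polynomial time from $\Theta(d\log L)$ queries. Two questions remain. The first is whether the amplification can be made polynomial in $L$ with this number of queries. The second concerns sparse vectors. We compress first and align afterwards, so the factors $\log(n/k)$ and $\log L$ multiply. We do not know whether an efficient stable scheme can make them add.

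\begin{thebibliography}{99}\small
\bibitem{ABFM} B. Alexeev, A. Bandeira, M. Fickus, D. Mixon. Phase retrieval with polarization. \emph{SIAM J. Imaging Sci.}, 2014.
\bibitem{BHS} R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. \emph{Appl. Comput. Harmon. Anal.}, 2025.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 2008.
\bibitem{BIR} R. Berinde, P. Indyk, M. Ru\v{z}i\'c. Practical near-optimal sparse recovery in the L1 norm. \emph{Allerton}, 2008.
\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities. \emph{STOC}, 2026.
\bibitem{Candes} E. Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C. R. Math.}, 2008.
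\bibitem{DK} I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{DS} Z. Dvir, A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. \emph{SIAM J. Comput.}, 2007.
\bibitem{DWTLB} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
\bibitem{GMP} V. Gandikota, A. Mazumdar, S. Pal. Support recovery of sparse signals from a mixture of linear measurements. \emph{NeurIPS}, 2021.
\bibitem{GLPS} A. Gilbert, Y. Li, E. Porat, M. Strauss. For-all sparse recovery in near-optimal time. \emph{ACM Trans. Algorithms}, 2017.
\bibitem{GM} M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. \emph{Allerton}, 2011.
\bibitem{GX} V. Guruswami, C. Xing. List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. \emph{STOC}, 2013.
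\bibitem{Hennig} C. Hennig. Identifiability of models for clusterwise linear regression. \emph{J. Classification}, 2000.
\bibitem{KMMP} A. Krishnamurthy, A. Mazumdar, A. McGregor, S. Pal. Sample complexity of learning mixtures of sparse linear regressions. \emph{NeurIPS}, 2019.
\bibitem{LNNT} K. G. Larsen, J. Nelson, H. L. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. \emph{FOCS}, 2016.
\bibitem{LS} C. G. Lester, R. H. S{\o}rensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.
\bibitem{LM} X. Li, A. Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176.
\bibitem{LPS} A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.
\bibitem{MPS} J. Matou\v{s}ek, A. P\v{r}\'iv\v{e}tiv\'y, P. \v{S}kovro\v{n}. How many points can be reconstructed from $k$ projections? \emph{SIAM J. Discrete Math.}, 2008.
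\bibitem{MP} A. Mazumdar, S. Pal. Recovery of sparse signals from a mixture of linear samples. \emph{ICML}, 2020. arXiv:2006.16406.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YPCR} D. Yin, R. Pedarsani, Y. Chen, K. Ramchandran. Learning mixtures of sparse linear regressions using sparse graph codes. \emph{IEEE Trans. Inf. Theory}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:collide}}\label{app:collide}

Part (i) is the standard bound on the norm of a Gaussian matrix \cite{Ver}. It fails with probability at most $e^{-m/2}$.

For a finite set $X\subset\R^d$, let $\dim_\tau X$ be the least dimension of a linear subspace that is within distance $\tau$ of every vector in $X$.

\begin{claim}\label{cl:design}
Outside an event of probability $1/K$, part (i) implies the following. For all $\tau>0$ and all sets $Z\subset\R^d$ with $|Z|\le2L$,
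\[
\sum_j\dim_{K\tau}\{z-z':z,z'\in Z,\ |\ip{a_j}{z-z'}|\le\tau\}\ \le\ 37D\sum_{i\ge-2}\dim_{K^i\tau}Z .
\]
\end{claim}

\begin{proof}
By scaling, take $\tau=1$. Write $S=\sum_{i\ge-2}\dim_{K^i}Z$. View $Z$ as a $d\times2L$ matrix, repeating a column if necessary. We may assume that some column has norm greater than $1$, since otherwise the left side is zero.

\emph{Rounding.}
Take a singular value decomposition $Z=\sum_l\sigma_lu_lv_l^\top$. Let $n_l$ be the number of integers $i\ge-2$ with $\sigma_l>K^{i+1}$, so that $\sigma_l\le K^{n_l-1}$. At most $\dim_{K^i}Z$ singular values exceed $\sqrt{2L}\,K^i$. Therefore $s=\sum_ln_l$ satisfies $1\le s\le S$.

Discard the terms with $n_l=0$. In each other term, round $\sigma_lu_l$ to a fixed $K^{-2}$-net of the ball of radius $K^{n_l-1}$, and round $v_l$ to a fixed $K^{-n_l-1}$-net of the unit ball. The resulting matrix $\tilde Z$ differs from $Z$ by at most $1/K+4LK^{-2}\le2/K$ in operator norm. The two nets give at most $(3K^{n_l+1})^{d+2L}\le K^{6Dn_l}$ choices for term $l$. There are at most $2^s$ sequences $(n_l)$ of positive integers with sum $s$. So at most $K^{7Ds}$ matrices $\tilde Z$ arise with a given $s$.

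\emph{One rounded matrix.}
Fix $\tilde Z$. Consider sequences $h_1,\dots,h_b$ of differences of its columns such that, for every $i$, we have $|\ip{a_j}{h_i}|\le2$ and $h_i$ is at distance more than $K/2$ from the span of its predecessors. Let $B_j$ be the largest length of such a sequence.

For a fixed sequence with this distance property, $\ip{a_j}{h_i}$ has conditional standard deviation at least $K/2$ given the earlier inner products. Thus
\[
\Pr(B_j\ge b)\le(4L^2\cdot4/K)^b\le K^{-b/2},\qquad
\mathbb E\,K^{B_j/4}\le1+2K^{-1/4}.
\]
The $B_j$ are independent, and $\exp(2mK^{-1/4})\le2^D$ by the assumption on $K$. Markov's inequality gives
\[
\Pr\Big(\sum_jB_j\ge36Ds\Big)\le2^DK^{-9Ds}.
\]
Sum this over all $s\ge1$ and all $\tilde Z$. Outside an event of probability $1/K$, every rounded matrix satisfies $\sum_jB_j\le36Ds$.

\emph{Returning to $Z$.}
Suppose $|\ip{a_j}{z-\tilde z}|\le1/2$ for every column $z$ and its rounding $\tilde z$. If $|\ip{a_j}{z-z'}|\le1$, then $|\ip{a_j}{\tilde z-\tilde z'}|\le2$. By maximality, $\tilde z-\tilde z'$ is within $K/2$ of the span of a longest sequence. So $z-z'$ is within $K$ of that span, and the $j$th term on the left side is at most $B_j$.

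By (i), at most $2L\cdot144m/K^2$ indices violate the supposition. Each contributes at most $2L$, so together they contribute at most $576L^2m/K^2\le D$. The left side is therefore at most $37DS$.
\end{proof}

We now deduce part (ii). Fix the points and the matchings. For $\lambda>0$, let $\cQ_\lambda$ be the partition of $[N]$ into the connected components of the graph that joins points at distance at most $\lambda$. For a partition $\cP$, let $\cP(u)$ be the block of $u$, and put
\[
\Psi(\cP)=\sum_u\log|\cP(u)|\in[0,N\log N].
\]
Call a pair $\{u,v\}$ a \emph{$\lambda$-pair} if $K^{-g}\lambda<\|p_u-p_v\|\le\lambda$. Put $\Lambda=148R^4D$. We will show that
\begin{equation}\label{eq:band}
\sum_j\#\{\lambda\text{-pairs in }E_j\}\le4\Lambda\big(\Psi(\cQ_\lambda)-\Psi(\cQ_{\delta\lambda})\big).
\end{equation}
Sum this over $\lambda=K^{gi}$ with $i\in\mathbb Z$. Since $\delta=K^{-3g}$, the right side telescopes to at most $12\Lambda N\log N$, which proves the lemma.

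Fix $\lambda$, and keep only the $\lambda$-pairs in each $E_j$. Identify a pair with its difference vector, up to sign. With $\tau_i=K^{-i}\lambda$, define the \emph{cost} of a set $F$ of $\lambda$-pairs by
\[
f(F)=\sum_{i=0}^{2g}R^{-i}\dim_{\tau_i}F .
\]
The cost is monotone under inclusion. If $F$ is nonempty, then $\dim_{\tau_g}F\ge1$, so $f(F)\ge R^{-g}$. Let $E_j(\cP)$ be the set of pairs of $E_j$ that lie inside a block of $\cP$.

\begin{claim}\label{cl:cost}
Let $F_0,\dots,F_{l-1}$ be nonempty sets of $\lambda$-pairs, with $l\ge1$. Let $\cP$ be obtained from $\cQ_{\delta\lambda}$ by merging blocks along all these pairs. Then
\[
\sum_jf(E_j(\cP))\le\Lambda\sum_{h<l}f(F_h).
\]
\end{claim}

\begin{proof}
Choose a root in each block, and let $Z=\{p_u-p_{\mathrm{root}(u)}:u\in[N]\}$. Each vector in $Z$ is a sum of fewer than $N$ vectors, each of which belongs to some $\pm F_h$ or has norm at most $\delta\lambda\le\tau_{2g}$. Take the sum of optimal subspaces for the sets $F_h$ at scale $\tau_{i+1}$. Since $N\le K$, this gives
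\begin{equation}\label{eq:closure}
\dim_{\tau_i}Z\le\sum_h\dim_{\tau_{i+1}}F_h\qquad\text{for all } i\le2g-1.
\end{equation}
The right side vanishes for $i<0$.

Every pair in $E_j(\cP)$ is a difference of two vectors of $Z$. Its inner product with $a_j$ has absolute value at most $\delta\lambda\le\tau_{2g+1}$. Apply Claim~\ref{cl:design} with $\tau=\tau_{i+1}$ for $i=0,\dots,2g$. We obtain
\[
\sum_jf(E_j(\cP))\le37D\sum_{i=0}^{2g}R^{-i}\sum_{i'\le i+3}\dim_{\tau_{i'}}Z
\le74D\sum_{i'\le2g+3}R^{3-i'}\dim_{\tau_{i'}}Z .
\]
By \eqref{eq:closure}, the terms of the last sum with $i'<2g$ add up to at most $R^4\sum_hf(F_h)$. For the other terms, use $\dim_{\tau_{i'}}Z\le N\le R^g$. They add up to at most $2R^{3-g}\le R^4f(F_0)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:band}]
Start with $\cP_0=\cQ_{\delta\lambda}$. No $\lambda$-pair lies inside one of its blocks, because $N\delta<K^{-g}$.

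Given $\cP_l$, consider the nonempty sets $F$ that are contained in a single $E_j$ and consist of pairs joining different blocks. Choose one, $F_l$, that maximizes $b_l=|F_l|/f(F_l)$. Merge blocks along $F_l$ to obtain $\cP_{l+1}$. Stop when no such set exists. Every $\cP_l$ refines $\cQ_\lambda$.

Each pair in $F_l$ has an endpoint whose block at least doubles in this step. These endpoints are distinct, because $F_l$ is a matching. Hence
\begin{equation}\label{eq:entropy}
\sum_l|F_l|\le\Psi(\cQ_\lambda)-\Psi(\cQ_{\delta\lambda}).
\end{equation}

Put $s_l=\sum_{h<l}f(F_h)$ and $e_l=\sum_j|E_j(\cP_l)|$. For $l<l'$, each nonempty set $E_j(\cP_{l'})\setminus E_j(\cP_l)$ was a possible choice at step $l$. By the choice of $F_l$ and Claim~\ref{cl:cost},
\begin{equation}\label{eq:greedy}
e_{l'}-e_l\le b_l\sum_jf(E_j(\cP_{l'}))\le\Lambda b_ls_{l'} .
\end{equation}

Define $b(s)=b_l$ for $s\in(s_l,s_{l+1}]$, so that $\int b=\sum_l|F_l|$. Given $l'>0$, take a point of $(s_{l'}/4,s_{l'}/2]$ where $b$ is smallest, and let $(s_l,s_{l+1}]$ be the interval containing it. Then $s_l<s_{l'}/2$, and \eqref{eq:greedy} gives
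\[
e_{l'}-e_l\le4\Lambda\int_{s_{l'}/4}^{s_{l'}/2}b(s)\,ds .
\]
Begin with the final index $l'$, and repeat with $l$ in place of $l'$ until $l=0$. The intervals of integration are disjoint, and $e_0=0$. Thus $\sum_j|E_j|\le4\Lambda\sum_l|F_l|$, and \eqref{eq:entropy} completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

Partition the edges of $G$ into $2\Delta$ matchings, and orient each matching in two opposite ways. Together with $\{a_j\}$, this splits $\cX$ into $4\Delta+1$ classes. Each class consists of at most $m$ independent standard Gaussian vectors, multiplied by $1$ or by $\sqrt{1+\eps^2}$. Apply Lemma~\ref{lem:collide} with $R=2$ to each class. The total failure probability is below $0.05$ when $C_1$ and $C_2$ are large.

\emph{(P1).} Part (i) gives $\sum_{x\in\cX}\ip{x}{h}^2\le18(4\Delta+1)m\|h\|^2$. Markov's inequality gives (P1).

\emph{(P4).} For each query $x$, sort the points by $\ip{x}{p_u}$. Every counted $u$ has a neighbor in this order whose value is within $\tau$ of its own. Such a pair satisfies $|\ip{x}{p_u-p_v}|\le\delta\|p_u-p_v\|$ and $p_u\ne p_v$. There are at least half as many of these pairs as counted indices, and they are edges of a path. So they contain a matching of size at least a quarter of the number of counted indices. By part (ii), the total count is at most $4(4\Delta+1)\cdot32000\,DN\log N$. This is at most $\alpha^2mN$ when $C_1$ is large.

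The last two properties use standard uniform estimates \cite{Ver}, which hold with probability $0.95$ when $m/d$ exceeds a large constant. They state that, for all unit vectors $h$,
\[
\sum_j\ip{a_j}{h}^2\le1.21m,\qquad \sum_j|\ip{a_j}{h}|\ge\tfrac34m,\qquad \#\{j:|\ip{a_j}{h}|\le\tfrac1{10}\}<\tfrac m3 .
\]
The first is the Gaussian norm bound. The second follows by symmetrization and contraction, since the mean of each term is $\sqrt{2/\pi}>0.79$. The third holds because slabs have VC dimension $O(d)$, and each of these slabs has probability below $0.08$.

\emph{(P3).} This follows directly from the third estimate.

\emph{(P2).} Let $B$ be the set of exceptional indices, and put $z=\Fit(s)-h$. By Cauchy--Schwarz, $\sum_{j\in B}|\ip{a_j}{z}|\le0.11m\|z\|$. Comparing the objective values at $\Fit(s)$ and at $h$ gives
\[
0\ge\sum_{j\notin B}\big(|\ip{a_j}{z}|-2\tau\big)-\sum_{j\in B}|\ip{a_j}{z}|\ge\tfrac12m\|z\|-2m\tau .
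\]
So $\|z\|\le4\tau$. \qed

\section{Proof of Theorem \ref{thm:dist}}

Take $m=\lceil24000R^5D\log2L\rceil$ and $K=(8Lm/D)^4=L^{O(1)}$, and assume the conclusions of Lemma~\ref{lem:collide}. Sorting does not increase Euclidean distances. So part (i) gives $\|\mathcal S(P)-\mathcal S(P')\|_F\le3\sqrt m\,\mathrm{dist}(P,P')$.

For the other direction, take any $\gamma>\sqrt{2/m}\,\|\mathcal S(P)-\mathcal S(P')\|_F$. For at least $m/2$ queries, the two sorted lists agree entrywise within $\gamma$. By (i), at least $m/3$ of these queries also satisfy $|\ip{a_j}{h}|\le K\|h\|$ for all differences $h$ of the $2L$ points. Call them regular.

Give weight $+1$ to the points of $P$ and $-1$ to the points of $P'$. Suppose the points are partitioned into groups of diameter at most $r\ge\gamma$. Call a group active if its weight is nonzero, and let $N$ be the number of active groups. Choose a representative in each. Merge active groups along pairs of representatives at distance at most $K^2r/\delta$. The new groups have diameter at most $K^3r/\delta$. Let $N'$ of them be active.

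For a regular query, cut the $2L$ projected points into clumps at the gaps longer than $Kr$. Each clump is a union of old groups, has total weight zero, and has length at most $K^2r$. Consider a new active group. One of its old active groups must share a clump with an old active group outside it. Otherwise its weight would be a sum of clump weights, which is zero.

Thus, in the sorted order of the $N$ representatives, every new active group has exactly one member of some consecutive pair whose values differ by at most $K^2r$. The two points of that pair are at distance more than $K^2r/\delta$. As in the proof of (P4), these pairs contain a matching of size at least $N'/4$. Part (ii) gives
\[
\frac m3\cdot\frac{N'}4\le2000R^4DN\log2L,\qquad\text{so}\qquad N'\le N/R .
\]

Start from singletons with $r=\gamma$. After $g+1$ steps no group is active. Matching the points within each group gives
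\[
\mathrm{dist}(P,P')\le\sqrt L\,(K^3/\delta)^{g+1}\gamma=L^{O(g^2)}\gamma .
\]
Since $g=O(\log L/\log R)$, the theorem follows. \qed

\end{document}
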